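# Complex Regularization and Maximum Likelihood in High-Dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized linear discriminant analysis (RLDA) can perform poorly when the mean difference lies along an eigenvector of the covariance matrix, and spectral enhancement repairs this only when the eigenvalue is a spike. We ask what happens when the regularization parameter is complex. For one explicit complex value, the misclassification rate is close to $\Phi(-\frac12\Delta\sqrt{1-D})$, where $\Delta$ is the Mahalanobis distance and $D<1$ is the usual spike condition evaluated at a nonreal point. No eigengap or restriction on the dimension is needed. We then show that the maximum likelihood (envelope) classifier for this structure is exactly RLDA with a complex parameter. This gives its limiting error when dimension and sample size are proportional, and an explicit threshold at which it breaks down. Finally, for signals in finitely many eigenspaces and a vanishing excess error, a data-driven combination of complex parameters is minimax among all classifiers, with the exact constant.

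## 1 Introduction

Fisher's linear discriminant analysis (LDA) is the standard plug-in rule for two Gaussian classes with a common covariance matrix. In high dimensions it is usually replaced by regularized LDA (Friedman, 1989). The error of RLDA has been computed with random matrix theory by Dobriban and Wager (2018) and Wang and Jiang (2018), among others.

Let the classes be $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ on $\mathbb R^p$, equally likely at test time. Independent samples of sizes $n_1,n_2$ give the means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S_n$. Put $n=n_1+n_2$, $\mu=\Sigma^{-1/2}(\mu_1-\mu_2)$ and $\Delta=\|\mu\|$. The linear rule with direction $\beta$ and threshold at the true midpoint has misclassification rate

$$
\mathrm R(\beta)=\Phi\Big(-\frac\Delta2\varrho(\beta)\Big),\qquad \varrho(\beta)=\frac{\beta^T(\mu_1-\mu_2)}{\Delta\sqrt{\beta^T\Sigma\beta}}.
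$$

The Bayes rule has $\varrho=1$. RLDA uses $\beta=(S_n+\lambda)^{-1}(\bar x_1-\bar x_2)$ with $\lambda>0$.

Zhang, Pu, Yan and Hu (2025) express the error of RLDA through the two measures

$$
H_n=\frac1p\sum_j\delta_{s_j},\qquad G_n=\frac1{\Delta^2}\sum_j\langle\mu,v_j\rangle^2\delta_{s_j},
$$

where $(s_j,v_j)$ are the eigenpairs of $\Sigma$. In their two examples, $G_n$ sits on one or a few eigenvalues, and RLDA would improve if the small ones could be amplified. Their spectral enhancement classifier does this for spikes, that is, for eigenvalues $s_k$ with

$$
y\int\frac{s^2}{(s-s_k)^2}\,dH(s)<1, \tag{1}
$$

where $y$ and $H$ are the limits of $p/n$ and $H_n$. However, the autoregressive matrix with which they illustrate the effect has no spikes. Inside the bulk the integral in (1) diverges, but it becomes finite when $s_k$ is moved off the real axis.

This suggests a question: **what does RLDA do when $\lambda$ is complex?** We use the name *complex RLDA* for the real directions

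$$
\beta=\operatorname{Im}\{\alpha(S_n+\lambda)^{-1}\}(\bar x_1-\bar x_2),\qquad \alpha,\lambda\in\mathbb C .
$$

Complex shifts are familiar filters in numerical linear algebra (Parlett and Saad, 1987). In statistics, Serdobolskii (2000) optimized mixtures of real ridge rules, and Lolas (2020) optimized eigenvalue shrinkage for LDA with random means. For regression, Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026) obtain optimal spectral filters. These results compare filters with one another when $p\asymp n$. Cheng and Montanari (2024) and Cheng (2026) give dimension-free risk approximations in regression, and our Lemma 1 belongs to that family. Buna, Liu and Rebeschini (2026) obtain minimax classification rates, up to constants, for fixed covariance matrices with decaying spectra.

The hypothesis that $G_n$ has few atoms is the envelope model of Cook, Li and Chiaromonte (2010), which Zhang and Mai (2019) used for classification. Its efficiency theory is for fixed $p$, and its likelihood is maximized by nonconvex iteration (Cook and Zhang, 2016). To our knowledge, neither its connection with complex regularization nor the error of its maximum likelihood classifier for $p\asymp n$ has been found. Our contributions are the following.

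- When $\mu\propto v_k$, one complex RLDA rule has $\varrho^2\approx1-D$, where $D$ is the left side of (1) at an explicit complex point. The bound is non-asymptotic and allows arbitrary spectra. This rule can approach the Bayes error when every RLDA rule with $\lambda\ge0$ is at chance level.
- The maximum likelihood classifier for this structure is a complex RLDA rule in every finite sample. We find its limiting error and a discontinuous transition in its performance.
- When $G_n$ has finitely many atoms, we find the minimax excess error over all classifiers, including the constant, and attain it without knowing $H_n$, $G_n$ or $\Delta$. This carries envelope efficiency theory beyond fixed $p$, with no condition on $p/n$.

**Paper Organization.** Section 2 analyzes complex RLDA, Section 3 treats maximum likelihood, and Section 4 deals with parameter selection and optimality. Section 5 concludes. Proofs are in the Appendix.

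**Notation.** Let $N=n-2$ and

$$
\hat\delta=\sqrt{\frac{n_1n_2}{nN}}(\bar x_1-\bar x_2),\qquad m=\sqrt{\frac{n_1n_2}{nN}}\,\mu,\qquad \gamma=\|m\|^2,\qquad \kappa=\frac1{N\gamma}.
$$

Thus $\gamma\approx\Delta^2/4$ for equal class sizes. Coordinates refer to the basis $(v_j)$, with $s_1\ge\dots\ge s_p$. The transpose involves no conjugation, and $\mathbb C^+$ is the upper half-plane. We write $X=O_*(a)$ if, for each fixed $q$, $\|X\|_{L^q}\le Ca$ whenever $\kappa\le c$. Constants $c,C$ depend only on $q$ and on the numbers $M,\varepsilon$ below.

## 2 Structural effect of complex RLDA

For nonreal $\omega,\omega'$, define

$$
\phi_j(\omega)=\frac{s_j}{s_j-\omega},\qquad \psi(\omega)=\omega\Big(1-\frac1N\sum_j\phi_j(\omega)\Big),
$$

$$
D(\omega,\omega')=\frac1N\sum_j\phi_j(\omega)\phi_j(\omega'),\qquad V(\omega,\omega')=\frac{D(\omega,\omega')}{1-D(\omega,\omega')},\qquad D(\omega)=D(\omega,\bar\omega).
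$$

Direct subtraction gives

$$
\psi(\omega)-\psi(\omega')=(\omega-\omega')\{1-D(\omega,\omega')\}. \tag{2}
$$

The map $\psi$ is a bijection from $\{\omega\in\mathbb C^+:D(\omega)<1\}$ onto $\mathbb C^+$. This is the unique solvability of the Marčenko–Pastur equation (Silverstein and Bai, 1995).

**Assumption 1.** $\Sigma$ is positive definite, $n_1,n_2\ge2$, and $0<\Delta\le M$.

**Assumption 2.** $G_n$ has $d$ atoms $s_a$, $a\in\mathbb A$. Each has mass at least $1/M$, and $|s_a-s_b|\ge\max(s_a,s_b)/M$ for distinct $a,b\in\mathbb A$.

*Remark.* The cases $d=1$ and $d>1$ correspond to Examples 1 and 2 of Zhang et al. (2025). The signal eigenvalues need not be separated from the rest of the spectrum. We choose the eigenbasis so that $m$ is supported on $\mathbb A$ and $m_a>0$.

Fix $\varepsilon\in(0,1)$. Call a nonreal $\omega$ *admissible* if $D(\omega)\le1-\varepsilon$ and $|\operatorname{Im}\omega|\ge\varepsilon\sqrt\gamma\,|\omega|$. The whitened and rescaled RLDA vector at $\lambda=-\psi(\omega)$ is

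$$
b(\omega)=\frac{\psi(\omega)}{\omega}\,\Sigma^{1/2}\{S_n-\psi(\omega)\}^{-1}\hat\delta .
$$

Let $b_\perp$ collect its coordinates outside $\mathbb A$.

**Lemma 1 (Signal and noise at a complex parameter).** *Under Assumptions 1–2, let $\omega,\omega'$ be admissible and put $\bar D=\max\{D(\omega),D(\omega')\}$. Then*

$$
b_a(\omega)=m_a\phi_a(\omega)+O_*(\sqrt\kappa),\qquad a\in\mathbb A, \tag{3}
$$

$$
b_\perp(\omega)^Tb_\perp(\omega')=\Big\{1+\sum_{a\in\mathbb A}m_a^2\phi_a(\omega)\phi_a(\omega')\Big\}V(\omega,\omega')+O_*\big(\sqrt{\kappa\bar D}+\kappa\big). \tag{4}
$$

In (4), the term $1$ comes from the noise in the sample means, and the sum comes from the noise in $S_n$. When $\mu\propto v_k$, they cancel at $\omega=\omega'=\omega_*$, where

$$
\omega_*=s_k(1+i\sqrt\gamma),\qquad D_*:=D(\omega_*)=\frac1N\sum_j\frac{s_j^2}{(s_j-s_k)^2+\gamma s_k^2}.
$$

Let $\beta_*=\Sigma^{-1/2}\operatorname{Im}b(\omega_*)$. This is complex RLDA with $\lambda=-\psi(\omega_*)$ and $\alpha\propto\psi(\omega_*)/\omega_*$.

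**Theorem 1 (Deterministic approximation for complex RLDA).** *Under Assumption 1, let $\mu\propto v_k$ and $D_*\le1-\varepsilon$. Then*

$$
E\Big|\mathrm R(\beta_*)-\Phi\Big(-\frac\Delta2\sqrt{1-D_*}\Big)\Big|\le C\sqrt{\frac{D_*}{\min(n_1,n_2)}} .
$$

*Remark.* The condition $D_*<1$ is (1) with each squared gap increased by $\gamma s_k^2$. In this sense the class labels supply the missing eigengap. When $n_1=n_2$, the sample midpoint is independent of $\beta_*$, and using it as the threshold costs $O(1/n)$. Section 4 estimates all parameters for general $n_1,n_2$.

**Example 1.** Take $\Sigma=(2^{-|i-j|})$ and $\mu\propto v_k$ with $k=\lfloor p/2\rfloor$, as in Figure 1 of Zhang et al. (2025). Fix $\Delta$, and let $n_1\sim p^{3/4}$ and $n_2\sim p^{3/2}$. The eigenvalues are $3/(5-4\cos\theta_j)$ with $\theta_j=j\pi/p+O(1/p)$ (Kac, Murdock and Szegő, 1953). Since $1/p\ll\sqrt\gamma\ll1$, a Riemann sum gives

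$$
D_*\sim\frac{5p}{4\Delta\sqrt{n_1n_2}}\to0 .
$$

Hence complex RLDA approaches the Bayes error.

In contrast, the error of RLDA tends to $1/2$ in probability, uniformly over $\lambda\ge0$. To see this, put $W=\Sigma^{-1/2}S_n\Sigma^{-1/2}$ and $\hat m=\Sigma^{-1/2}\hat\delta$. The whitened RLDA direction $w=(W+\lambda\Sigma^{-1})^{-1}\hat m$ and the vector $w_0=(I+\lambda\Sigma^{-1})^{-1}\hat m$ satisfy $\|w-w_0\|\le\|W-I\|\,\|w\|=o_P(\|w\|)$. Moreover,

$$
\frac{|w_{0,k}|}{\|w_0\|}\le\frac{9|\hat m_k|}{\|\hat m\|}=O_P\Big(\sqrt{\frac{n_1}p}\Big).
$$

There is no spike to enhance in this example.

## 3 Maximum likelihood discriminant analysis

Let $d<p\le N$ and $T_n=S_n+\hat\delta\hat\delta^T$. Consider the Gaussian likelihood under the sole restriction that $G_n$ has at most $d$ atoms. By Cook et al. (2010), maximizing it amounts to minimizing

$$
\det(\Gamma^TS_n\Gamma)\det(\Gamma^TT_n^{-1}\Gamma)\qquad\text{over }\Gamma\in\mathbb R^{p\times d},\ \Gamma^T\Gamma=I_d. \tag{5}
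$$

The fitted discriminant direction is $\hat\beta_{\rm ML}=\Gamma(\Gamma^TS_n\Gamma)^{-1}\Gamma^T\hat\delta$.

### 3.1 Reduction to complex RLDA

Put $g_n(z)=\hat\delta^T(S_n-z)^{-1}\hat\delta$.

**Theorem 2 (Maximum likelihood is complex RLDA).** *Let $S_n$ be positive definite and $\hat\delta\ne0$. For $d=1$, the maximum likelihood directions are, up to positive factors, exactly the vectors*

$$
\operatorname{Im}\{(S_n-\hat z)^{-1}\}\hat\delta,\qquad \hat z\text{ maximizing }\arg z\text{ on }\mathcal Z_n=\{z\in\mathbb C^+:\arg(1+g_n(z))\ge\arg z\}.
$$

*The minimum of (5) is then $\cos^2(\arg\hat z)$. For general $d$, there are real polynomials $P_0$ of degree $2d$ and $P_1$ of degree at most $2d-2$ such that $P_0(S_n)\hat\beta_{\rm ML}=P_1(S_n)\hat\delta$.*

*Remark.* For $d=1$, the likelihood always selects a nonreal $\lambda=-\hat z$. The proof also reduces the global solution of (5) to a search over the single variable $|z|$.

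### 3.2 Asymptotic misclassification rate

**Assumption 3.** $\mu\propto v_k$, $p/n\to y\in(0,1)$, $H_n\Rightarrow H$ and $s_k\to s$. The spectrum of $\Sigma$ lies in $[1/M,M]$, and $\gamma$ has a positive limit, again denoted by $\gamma$.

In this subsection, $\psi,D,V$ denote their limits, with $y\int\cdot\,dH$ in place of $N^{-1}\sum_j$. Let $\mathcal W$ be the set of maximizers of $\arg\psi(\omega)$ subject to

$$
\omega\in\mathbb C^+,\qquad D(\omega)<1,\qquad \arg\omega+\arg\Big(1+\frac{\gamma s}{s-\omega}\Big)\ge2\arg\psi(\omega). \tag{6}
$$

With $\alpha=\omega/\psi(\omega)$ and $u=\sqrt\gamma\,s/(s-\omega)$, define

$$
\varrho_\infty(\omega)=\frac{\operatorname{Im}(\alpha u)}{\big[\{\operatorname{Im}(\alpha u)\}^2+\frac12|\alpha|^2(1+|u|^2)V(\omega,\bar\omega)-\frac12\operatorname{Re}\{\alpha^2(1+u^2)V(\omega,\omega)\}\big]^{1/2}}. \tag{7}
$$

**Theorem 3 (Asymptotic misclassification rate for maximum likelihood).** *Under Assumptions 1 and 3, $\mathcal W$ is nonempty and compact, and the fit with $d=1$ satisfies*

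$$
\min_{\omega\in\mathcal W}\big\{|\hat z-\psi(\omega)|+|\varrho(\hat\beta_{\rm ML})-\varrho_\infty(\omega)|\big\}\to0\quad\text{in probability}.
$$

*In particular, if $\mathcal W=\{\omega\}$, then $\mathrm R(\hat\beta_{\rm ML})-\Phi(-\Delta\varrho_\infty(\omega)/2)\to0$ in probability.*

For a very small or very large spike over a flat bulk, the solution is explicit.

**Corollary 1 (Breakdown threshold).** *Let $H=\delta_1$, $r=\sqrt{1-y}$ and*

$$
\gamma_c=\frac4{(1+\sqrt{1-y})^2}-1 .
$$

*Uniformly over $\omega\in\mathcal W$, $\varrho_\infty(\omega)$ has the following limits.*

| | $\gamma>\gamma_c$ | $\gamma<\gamma_c$ |
|---|---|---|
| $s\to0$ | $\sqrt{1-y}$ | $0$ |
| $s\to\infty$ | $1$ | $\Big\{1+\dfrac{2(1+\gamma)}{\gamma r(1-r)(2+r)}\Big\}^{-1/2}$ |

*Remark.* By Theorem 1, $\beta_*$ attains the first column for every $\gamma>0$. Below $\gamma_c$, the likelihood prefers a spurious eigenvector built from noise in the bulk, although the model is correctly specified. For a small spike, its classifier then approaches random guessing. With equal class sizes and $y=1/2$, the threshold is $\Delta\approx1.22$.

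## 4 Selection of parameters and optimality

We return to general $d$ and arbitrary $p$. In view of Corollary 1, we keep the rational form of the likelihood solution but choose its parameters by validation.

1. Hold out $\lceil n_i/\log n\rceil$ observations of class $i$. Denote their means by $\bar x_i'$ and their pooled covariance matrix by $S'$. Compute $S_n$ and $\hat\delta$ from the other observations.
2. Among the vectors $\beta=h(S_n)\hat\delta$, where $h$ is a real rational function of degree at most $2d$, minimize $\beta^TS'\beta-2\beta^T(\bar x_1'-\bar x_2')$ to within $1/n$. Choose arbitrarily if the criterion is unbounded below.
3. Classify with this direction and the threshold at $(\bar x_1'+\bar x_2')/2$.

Any fixed upper bound on $d$ may be used. To describe the error, define

$$
U(x)=x^2\min_{h\in\mathbb R}\Big\{h^2+\sum_{a\in\mathbb A}m_a^2\frac{(1-s_ah)^2}{(x-s_a)^2}\Big\},\qquad \mathcal D=\frac1{N\gamma}\sum_{j=1}^pU(s_j), \tag{8}
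$$

with $U$ extended continuously to the atoms. For $d=1$, $\mathcal D=D_*$. The *excess error* of a classifier is its expected misclassification rate minus $\Phi(-\Delta/2)$.

**Theorem 4 (Exact minimax excess error).** *Under Assumptions 1–2, consider any sequence of problems with $\mathcal D\to0$ and $\sum_jU(s_j)\to\infty$. Put*

$$
\mathcal E=\tfrac14\,\Delta\,\Phi'(\Delta/2)\,\mathcal D .
$$

*(i) Every classifier, linear or not, has excess error at least $(1-o(1))\mathcal E$ for some $(\mu_1,\mu_2,\Sigma)$ with the given $(H_n,G_n,\Delta)$.*

*(ii) If $\sum_jU(s_j)/\log^2n\to\infty$, the validated classifier has excess error at most $(1+o(1))\mathcal E$ for all such $(\mu_1,\mu_2,\Sigma)$.*

*Remark.* The function $U$ comes from the inverse Fisher information of the envelope model, as in the fixed-$p$ theory of Cook et al. (2010). The theorem shows that this calculation remains exact without eigengaps, even for $p\gg n$. In Example 1, the minimax excess error is asymptotic to

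$$
\frac5{16}\,\Phi'(\Delta/2)\,\frac p{\sqrt{n_1n_2}},
$$

so it is governed by the geometric mean of the class sizes.

## 5 Conclusion

A complex regularization parameter lets RLDA isolate a signal eigenvalue anywhere in the spectrum. Its accuracy is given by the spike condition at a nonreal point. Maximum likelihood uses such a parameter implicitly, but can choose the wrong one in high dimensions. Choosing it by validation gives the minimax excess error with the exact constant.

All results assume Gaussian classes, and Theorem 3 covers only $d=1$. We do not claim that $\beta_*$ is optimal when $D_*$ stays away from zero.

## Appendix

We may write $S_n=\Sigma^{1/2}Z^TZ\Sigma^{1/2}/N$ and $\hat m=\Sigma^{-1/2}\hat\delta=m+\xi/\sqrt N$. Here $Z$ is an $N\times p$ standard Gaussian matrix with columns $w_j$, and $\xi$ is an independent standard Gaussian vector.

### Proof of Lemma 1

We use the leave-one-out and continuity method of local laws; see, for example, Knowles and Yin (2017). In statements about a single $\omega$, we may assume by conjugation that $\eta=\operatorname{Im}\omega>0$. Put $z=\psi(\omega)$ and $L=|\omega|/\eta$. Then

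$$
\operatorname{Im}z\ge\varepsilon\eta,\qquad |\phi_j|\le L,\qquad 1\le L^2\le C/\gamma=CN\kappa .
$$

In particular, $N$ is large when $\kappa$ is small.

Let $I$ be an index set omitting a bounded number of indices. Define $K_I=Z_I\Sigma_IZ_I^T/N$, $Q_I=(K_I-z)^{-1}$, $F_I=N^{-1/2}\Sigma_IZ_I^TQ_I$ and

$$
B_I=\frac z\omega\Big(\frac{Z_I^TZ_I}N-z\Sigma_I^{-1}\Big)^{-1}=-\frac1\omega\big(\Sigma_I-N^{-1/2}\Sigma_IZ_I^TF_I^T\big). \tag{9}
$$

For the full index set we write $B$, so that $b(\omega)=B\hat m$.

**Lemma 2.** *There is $\Lambda=O_*(1)$, depending only on $Z_I$, such that:*

*(i) $\|F_Iv\|\le\Lambda(\|v\|+|\omega|\|Q_Iv\|)$ for all $v$;*

*(ii) $\|F_I\|+\|B_I\|\le\Lambda L$;*

*(iii) $\omega Q_I$ has at least $\varepsilon N/2$ singular values of size at least $1/\Lambda$.*

*Proof.* Choose $A\ge1$ with $(1-\varepsilon)(1+1/A)^2\le1-\varepsilon/2$. Let $I_+=\{j\in I:s_j>A|\omega|\}$ and $I_-=I\setminus I_+$. On $I_+$ we have $|\phi_j|\ge(1+1/A)^{-1}$, and on $I_-$ we have $|s_j-\omega|\le(A+1)|\omega|$. Hence

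$$
|I_+|\le(1-\varepsilon/2)N,\qquad \sum_{I_-}s_j^2\le CN|\omega|^2,\qquad \Big|z-\frac1N\sum_{I_-}s_j\Big|\le C|\omega| .
$$

The last bound uses $|\phi_j|\le2|\phi_j|^2$ for the large eigenvalues and $-\omega\phi_j=s_j-(s_j-\omega)\phi_j^2$ for the others.

Bernstein's inequality and a net of the sphere give, for $x\ge1$ and any real weights $c_j$,

$$
P\Big\{\Big\|\sum_jc_j(w_jw_j^T-I_N)\Big\|>C\big(\|c\|_2\sqrt{Nx}+\|c\|_\infty Nx\big)\Big\}\le2e^{-Nx}.
$$

We apply this on $I_-$ with $c_j=s_j/N$ and $c_j=s_j^2/N$. Also, with $l=N-|I_+|+1$,

$$
P\{\sigma_{\min}(Z_{I_+})\le x\sqrt N\}\le(exN/l)^l
$$

(Halko, Martinsson and Tropp, 2011, Proposition A.3). Therefore

$$
\Lambda_0=1+\frac{\|K_{I_-}-z\|}{|\omega|}+\frac{\|Z_{I_-}\Sigma_{I_-}\|}{\sqrt N|\omega|}+\frac{\sqrt N}{\sigma_{\min}(Z_{I_+})}=O_*(1),
$$

where the last term is omitted if $I_+$ is empty.

The $I_-$ part of $F_Iv$ has norm at most $\Lambda_0|\omega|\|Q_Iv\|$. The $I_+$ part has norm at most

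$$
\Lambda_0\|K_{I_+}Q_Iv\|\le\Lambda_0(\|v\|+\Lambda_0|\omega|\|Q_Iv\|).
$$

This proves (i) and bounds $\|F_I\|$.

By (9), the block of $B_I$ with rows in $I_-$ has norm at most $A+\Lambda_0\|F_I\|$. Since $B_I$ is symmetric, only its $I_+\times I_+$ block remains. By Woodbury's identity, this block is

$$
-\omega^{-1}\big\{\Sigma_{I_+}^{-1}+Z_{I_+}^T(K_{I_-}-z)^{-1}Z_{I_+}/N\big\}^{-1}.
$$

The matrix in braces has imaginary part at least $\operatorname{Im}z/(\Lambda_0^4|\omega|^2)$. This proves (ii) with $\Lambda=C\Lambda_0^4$.

Finally, $\|(K_I-z)v\|\le\Lambda_0|\omega|\|v\|$ on the kernel of $K_{I_+}$. This kernel has dimension at least $\varepsilon N/2$, so the min–max principle gives (iii). ∎

For $j\in I$, abbreviate $Q_j=Q_{I\setminus j}$ and put

$$
g_j=w_j^TQ_jw_j/N,\qquad e_j=1+\omega g_j,\qquad t_j=(1-\phi_je_j)^{-1}.
$$

The Sherman–Morrison formula gives

$$
\frac{s_j}{1+s_jg_j}=-\omega\phi_jt_j,\qquad s_jQ_Iw_j=-\omega\phi_jt_jQ_jw_j,\qquad Q_I=Q_j+\frac{\omega\phi_jt_j}NQ_jw_jw_j^TQ_j. \tag{10}
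$$

**Lemma 3.** *Uniformly in $j\in I$, $e_j=O_*(N^{-1/2})$ and $t_j=1+O_*(\sqrt\kappa)$.*

*Proof.* Let $e=1+\omega\operatorname{tr}Q_I/N$, $\theta=L|Ee|$ and $\ell=L/\sqrt N\le C\sqrt\kappa$. Suppose first that $\theta\le1$.

The identity $\operatorname{Im}Q_I=(\operatorname{Im}z)Q_I\bar Q_I$ yields

$$
|\omega|^2\|Q_I\|_F^2/N\le C(1+L|e|). \tag{11}
$$

Since $\nabla_{w_j}\operatorname{tr}Q_I=-2s_jQ_I^2w_j/N$, Lemma 2(i) and (11) give

$$
|\nabla e|\le CLN^{-3/2}\|F_I\|_F\le C\Lambda LN^{-1}(1+L|e|)^{1/2}.
$$

Apply the Gaussian Poincaré inequality $\|e-Ee\|_{L^q}\le C\|\nabla e\|_{L^q}$. It shows that the finite number $x=L\|e-Ee\|_{L^q}$ satisfies $x\le C\ell^2(2+x)^{1/2}$. Thus $L(e-Ee)=O_*(\ell^2)$.

Given the other columns, $e_j$ has mean $1+\omega\operatorname{tr}Q_j/N$. This differs from $e$ by at most $CL/N$, by the rank-one resolvent bound. The conditional $L^q$ deviation of $e_j$ is at most $C|\omega|\|Q_j\|_F/N$. Using the analogue of (11) for $Q_j$, we obtain

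$$
Le_j=O_*(\theta+\ell),\qquad L|Ee_j|\le\theta+C\ell^2. \tag{12}
$$

Put $P_j=|\omega|^2\|Q_jw_j\|^2/N=|\omega|^2\operatorname{Im}g_j/\operatorname{Im}z$. Then $P_j\le C(1+L|e_j|)=O_*(1)$. Lemma 2(iii) and the negative moments of a chi-squared variable give $P_j^{-1}=O_*(1)$. By (10),

$$
|\phi_jt_j|\le(|\omega|\operatorname{Im}g_j)^{-1}\le CL/P_j .
$$

Hence

$$
t_j-1=\phi_jt_je_j=O_*(\theta+\ell). \tag{13}
$$

Inserting (10) into $\operatorname{tr}(K_IQ_I)=N+z\operatorname{tr}Q_I$ gives the exact equation

$$
e=\frac1N\sum_{j\in I}\phi_j(e-e_j)+\frac1N\sum_{j\in I}\phi_j^2t_je_j(1-e_j)-\frac{1-e}N\sum_{j\notin I}\phi_j .
$$

The last formula in (10) implies $|E(e-e_j)|\le|\phi_j|E(|t_j|P_j)/N\le C|\phi_j|/N$. Taking expectations and using (12)–(13), we conclude that

$$
\theta\le1\quad\Longrightarrow\quad\theta\le(1-\varepsilon)\theta+C\theta^2+C\ell^2 .
$$

Now fix $\operatorname{Re}\omega$ and increase $\eta$. Neither $D(\omega)$ nor $L$ increases, so the implication holds along the whole vertical ray. On this ray $\theta$ is continuous, and it tends to zero at infinity by dominated convergence. For small $\kappa$ it therefore stays on the branch $\theta\le C\ell^2$. Equations (12)–(13) finish the proof. ∎

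We now prove (3)–(4). A prime denotes evaluation at $\omega'$. By the resolvent identity and (2),

$$
\frac{\omega\omega'}Nw_j^TQ_jQ_j'w_j=\frac1{1-D(\omega,\omega')}\Big(1+\frac{\omega'e_j-\omega e_j'}{\omega-\omega'}\Big)=\frac1{1-D(\omega,\omega')}+O_*(\sqrt\kappa).
$$

Here $|1-D(\omega,\omega')|\ge\varepsilon$. If $|\omega-\omega'|\ge c|\operatorname{Im}\omega|$, the error bound follows directly from Lemma 3. Otherwise, apply Cauchy's formula to $e_j/\omega$ on the circle of radius $2c|\operatorname{Im}\omega|$ about $\omega$. For small $c$, the enclosed disc is admissible with $\varepsilon/2$ in place of $\varepsilon$.

Put $\epsilon_n=\sqrt{\kappa\bar D}+\kappa$. Each omitted index contributes at most $C\kappa$ to $D(\omega,\omega')$. Hence (10) gives

$$
N^{-1}\operatorname{tr}(F_I^TF_I')=V(\omega,\omega')+O_*(\epsilon_n). \tag{14}
$$

Let $X,X'$ be fixed matrices and $g,g'$ standard Gaussian vectors, either equal or independent. The $L^q$ deviation of $g^TX^TX'g'/N$ is at most $C\|X\|\|X'\|_F/N$. By Lemma 2(ii) and (14), this bound is $O_*(\epsilon_n)$ for matrices of type $F$.

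By (9)–(10), column $j$ of $B_I$ has diagonal entry $\phi_jt_j$, and its other entries form the vector $-\phi_jt_jF_{I\setminus j}w_j/\sqrt N$. Consequently,

$$
\frac1N\operatorname{tr}(B_IB_I')=\frac1N\sum_{j\in I}\phi_j\phi_j't_jt_j'\{1+V(\omega,\omega')+O_*(\epsilon_n)\}=V(\omega,\omega')+O_*(\epsilon_n). \tag{15}
$$

The deviation bound therefore applies to matrices of type $B$ as well.

With $-a$ denoting deletion of index $a$, the column formula also gives

$$
b_a=\phi_at_a\big(\hat m_a-N^{-1/2}\hat m_{-a}^TF_{-a}w_a\big).
$$

The vector $F_{-a}^T\hat m_{-a}$ is independent of $w_a$ and has norm $O_*(L\sqrt\gamma+1)=O_*(1)$. Since $|\phi_a|\le C\gamma^{-1/2}$, (3) follows.

Finally, block inversion with $I=\mathbb A^c$ yields

$$
b_\perp=N^{-1/2}\Big(B_I\xi_I-\sum_{a\in\mathbb A}b_aF_Iw_a\Big).
$$

Given $Z_I$, the vectors $\xi_I$ and $w_a$ are independent and standard Gaussian. Expanding $b_\perp^Tb_\perp'$ and applying (3), (14), (15) and the deviation bound proves (4). ∎

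### Proof of Theorem 1

We have $m_k\phi_k(\omega_*)=i$, so $D_*\ge\kappa$. It suffices to prove

$$
E\big|\varrho(\beta_*)-\sqrt{1-D_*}\big|\le C\sqrt{\kappa D_*},
$$

because $\Delta^2\kappa=1/n_1+1/n_2$. This is trivial unless $\kappa$ is small. After decreasing $\varepsilon$ in terms of $M$, the point $\omega_*$ is admissible. Lemma 1 gives $\operatorname{Im}b_k=1+O_*(\sqrt\kappa)$ and

$$
\|\operatorname{Im}b_\perp\|^2=\tfrac12\big(b_\perp^T\bar b_\perp-\operatorname{Re}\,b_\perp^Tb_\perp\big)=\frac{D_*}{1-D_*}+O_*\big(\sqrt{\kappa D_*}\big).
$$

Outside an event of probability $C\kappa$, we have $|\operatorname{Im}b_k-1|\le1/2$. There

$$
\varrho(\beta_*)=\big\{1+\|\operatorname{Im}b_\perp\|^2/(\operatorname{Im}b_k)^2\big\}^{-1/2},
$$

and the bound follows. ∎

### Proof of Theorem 2

For a unit vector $w$,

$$
2\{(w^TS_nw)(w^TT_n^{-1}w)\}^{1/2}=\min_{\tau>0}w^T(S_n/\tau+\tau T_n^{-1})w .
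$$

The minimum of (5) is positive. It is less than one, as is seen by taking an eigenvector of $S_n$ not orthogonal to $\hat\delta$. Write it as $\cos^2\hat\theta$ with $0<\hat\theta<\pi/2$. The minimizers $w$ are the bottom eigenvectors of $S_n/\tau+\tau T_n^{-1}$ at those $\tau$ for which the bottom eigenvalue takes its least value $2\cos\hat\theta$.

For $z=\tau e^{i\theta}\in\mathbb C^+$,

$$
S_n/\tau+\tau T_n^{-1}-2\cos\theta=\frac{S_n^{-1}(S_n-z)(S_n-\bar z)}\tau-\frac{\tau S_n^{-1}\hat\delta\hat\delta^TS_n^{-1}}{1+g_n(0)}. \tag{16}
$$

This is a positive definite matrix minus a matrix of rank one. Let $\nu_n$ be the spectral measure of $S_n$ at $\hat\delta$. The smallest eigenvalue of (16) has the sign of

$$
1+\int\frac{d\nu_n(x)}x-\tau^2\int\frac{d\nu_n(x)}{x|x-z|^2}=1+\int\frac{x-2\operatorname{Re}z}{|x-z|^2}\,d\nu_n(x)=\frac{\operatorname{Im}\{z\,\overline{(1+g_n(z))}\}}{\operatorname{Im}z}. \tag{17}
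$$

So it is nonpositive exactly when $z\in\mathcal Z_n$. The largest argument on $\mathcal Z_n$ is therefore $\hat\theta$, and it is attained exactly at the minimizing values of $\tau$. There the kernel of (16) is spanned by

$$
(S_n-z)^{-1}(S_n-\bar z)^{-1}\hat\delta=\operatorname{Im}\{(S_n-z)^{-1}\}\hat\delta/\operatorname{Im}z .
$$

This vector has positive inner product with $\hat\delta$, as does $\hat\beta_{\rm ML}$.

For general $d$, put $X=(\Gamma^TS_n\Gamma)^{-1}$ and $Y=(\Gamma^TT_n^{-1}\Gamma)^{-1}$. Stationarity in (5) reads $S_n\Gamma X+T_n^{-1}\Gamma Y=2\Gamma$. Multiplying by $S_n$ gives

$$
S_n^2\Gamma X-2S_n\Gamma+\Gamma Y=\hat\delta v^T,\qquad v^T=\hat\delta^TT_n^{-1}\Gamma Y .
$$

Let $\Pi(x)=x^2X-2xI_d+Y$, and read this equation row by row in an eigenbasis of $S_n$. The claim follows with $P_0=\det\Pi$ and $P_1=v^T\operatorname{adj}(\Pi)X\Gamma^T\hat\delta$. ∎

### Proof of Theorem 3

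With probability tending to one, the spectra of $S_n$ and $T_n$ and the number $\|\hat\delta\|$ lie in a fixed compact subset of $(0,\infty)$. The same is true of $|\hat z|=(w^TS_nw/w^TT_n^{-1}w)^{1/2}$. On this event, all resolvent expressions below are uniformly Lipschitz on compact subsets of $\mathbb C^+$. Their pointwise limits in probability are therefore locally uniform.

Fix $\omega\in\mathbb C^+$ with $D(\omega)<1$. Since $B_{jj}=\phi_jt_j$ and $\|B\|=O_*(1)$, Lemma 3 gives

$$
\hat m^TB\hat m=\gamma\phi_k+\frac1N\sum_j\phi_j+o_P(1).
$$

Thus, at $z=\psi(\omega)$,

$$
1+g_n(z)\to1+g(z):=\frac\omega{\psi(\omega)}\Big(1+\frac{\gamma s}{s-\omega}\Big).
$$

Here $g$ is the Stieltjes transform of a nonzero measure $\nu$ with compact support in $(0,\infty)$. Both factors on the right, and their product, lie in $\mathbb C^+$. Hence (6) says that $z$ belongs to $\mathcal Z=\{z:\arg(1+g(z))\ge\arg z\}$. Equivalently, (17) with $\nu$ in place of $\nu_n$ is nonpositive.

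For small $\theta$, some interval of length $\theta$ has $\nu$-mass at least $c\theta$. Taking $\tau$ in that interval makes (17) negative, so $\mathcal Z$ is nonempty. By (17), $\mathcal Z$ lies in $\{\operatorname{Re}z>0\}$. Also, $\arg(1+g(z))\to0$ as $z\to0$ or $z\to\infty$. The maximizers of $\arg z$ on $\mathcal Z$ therefore form a nonempty compact set. Call the maximum $\theta^*$.

The first expression in (17) is strictly increasing in $\theta$ for fixed $\tau$. Lowering the argument of a maximizer thus makes it strictly negative, and the resulting point lies in $\mathcal Z_n$ with probability tending to one. Hence $\arg\hat z\ge\theta^*-o_P(1)$. Local uniform convergence now forces $\hat z$ to approach $\psi(\mathcal W)$.

The whitened direction at $z$ is $\operatorname{Im}\{\alpha b(\omega)\}$. Its norm is bounded below on compact sets, and Lemma 1 shows that its cosine with $m$ converges to (7). ∎

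### Proof of Corollary 1

We first solve the two extreme versions of (6).

*Noise only.* Here $\psi(\omega)=\omega\{1-y/(1-\omega)\}$. The constraint $\arg\omega\ge2\arg\psi(\omega)$ means $\operatorname{Im}\{\psi(\omega)/\sqrt\omega\}\le0$. This is $|1-\omega|^2\le y(1+|\omega|)$, or

$$
4\cos^2\big(\tfrac12\arg\omega\big)\ge|\omega|+1+r^2+r^2/|\omega| .
$$

The right side has its unique minimum $(1+r)^2$ at $|\omega|=r$. So the maximum of $\arg\psi$ is $\theta_0=\arccos\{(1+r)/2\}$, attained only at $\omega_0=re^{2i\theta_0}$. At this point $D(\omega_0)=1/(1+r)$, $\arg\alpha=\theta_0$ and $2-2\operatorname{Re}\omega_0=y(2+r)$. It follows that

$$
V(\omega_0,\bar\omega_0)=\frac1r,\qquad e^{2i\theta_0}V(\omega_0,\omega_0)=-\frac1{r(2+r)},\qquad \sin^2\theta_0=\frac{(1-r)(3+r)}4. \tag{18}
$$

*Signal only.* By (17), the condition $\arg\{1+\gamma/(1-v)\}\ge\arg v$ on $\mathbb C^+$ is $|v-1-\gamma|^2\le\gamma(1+\gamma)$. The largest argument on this disc is $\theta_1=\arctan\sqrt\gamma$, attained only at $v=1+i\sqrt\gamma$. Note that $\theta_1>\theta_0$ exactly when $\gamma>\gamma_c$.

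Now let $s\to0$ or $s\to\infty$. The point $\omega_0$ satisfies (6). So, eventually, does $s(1+i\sqrt\gamma)$, because $\arg\psi(\omega)\le\arg\omega$. Since $\alpha$ has a positive limit as $\omega\to0$ or $\omega\to\infty$, we obtain $\liminf\theta^*\ge\max(\theta_0,\theta_1)$.

Take maximizers $\omega_s$ and pass to a subsequence converging on the Riemann sphere. There are two cases.

- The limit is finite and nonzero. It lies in $\mathbb C^+$, because $\theta_0\le\arg\psi(\omega_s)\le\min(\arg\omega_s,\pi/2)$. The signal term in (6) vanishes, so $\lim\theta^*\le\theta_0$. Equality forces $\omega_s\to\omega_0$.
- The limit is $0$ or $\infty$. Then $\arg\omega_s-\arg\psi(\omega_s)\to0$, and (6) confines $\omega_s/s$ to a compact subset of $\mathbb C^+$. Hence $\limsup\theta^*\le\theta_1$. Equality forces $\omega_s/s\to1+i\sqrt\gamma$.

If $\gamma>\gamma_c$, only the second case is possible. Then $u\to i$, and $D(\omega_s)$ tends to $y$ as $s\to0$ and to $0$ as $s\to\infty$. Formula (7) gives the first column.

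If $\gamma<\gamma_c$, only the first case is possible. Then $u$ tends to $0$ or $\sqrt\gamma$, respectively. Substituting (18) in (7) gives the second column. ∎

### Proof of Theorem 4

Taking $h=1/x$ in (8), or keeping only one term of the sum, shows that

$$
\frac{m_a^2x^2}{(x-s_a)^2+m_a^2s_a^2}\le U(x)\le1+\gamma,\qquad a\in\mathbb A. \tag{19}
$$

The hypotheses say that $\kappa\ll\mathcal D\ll1$.

**The lower bound.** We integrate by parts on the orthogonal group, an idea that Wahl (2021) used for principal subspaces. Here the direction of differentiation depends on the test point, which lets us treat nonlinear classifiers.

Draw the eigenbasis $(v_j)$ from Haar measure. Place the whitened class means at $(n_2/n)\mu$ and $-(n_1/n)\mu$. Training observation $i$ then has whitened coordinates $\epsilon_im+\xi_i$, where the $\xi_i$ are standard Gaussian and $\sum_i\epsilon_i^2=N$.

Draw a reference test point from $N(0,\Sigma)$. Let $\zeta$ be its whitened coordinates and $Y=m^T\zeta/\sqrt\gamma$. Given $Y$, it has the same law as a test point from either class. The Bayes boundary is $Y=y_0:=(n_2-n_1)\Delta/(2n)$.

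For $j\notin\mathbb A$, define the positive definite $d\times d$ matrix

$$
J_j=s_j^{-2}\big\{\operatorname{diag}\big((s_j-s_a)^2\big)+(s_am_as_bm_b)_{a,b}\big\},\qquad \vartheta_j=\frac{J_j^{-1}m_{\mathbb A}}{N\sqrt\gamma}.
$$

The Sherman–Morrison formula gives $m_{\mathbb A}^TJ_j^{-1}m_{\mathbb A}=U(s_j)$. Therefore

$$
\nu_j:=\frac{U(s_j)}{N\gamma}=\frac{m_{\mathbb A}^T\vartheta_j}{\sqrt\gamma}=N\vartheta_j^TJ_j\vartheta_j. \tag{20}
$$

By (19), $\sigma^2:=\sum_{j\notin\mathbb A}\nu_j\sim\mathcal D$ and $\max_j\nu_j=o(\sigma^2)$.

We also have $|\vartheta_{ja}|\le C\nu_j$. Indeed, for fixed $j$, all atoms but at most one satisfy $|s_j-s_a|\ge s_a/(2M)$. For these, (19) gives $(1-s_a/s_j)^{-2}\le CN\nu_j$, while (20) gives $\vartheta_{ja}^2(1-s_a/s_j)^2\le\nu_j/N$. The remaining coordinate is bounded using $m_{\mathbb A}^T\vartheta_j=\sqrt\gamma\,\nu_j$ and $m_a^2\ge\gamma/M$.

Let $\partial_{ja}$ denote differentiation along rotations of the pair $(v_j,v_a)$, with the observations held fixed. Scale it so that $\partial_{ja}\zeta_a=\zeta_j$ and $\partial_{ja}\zeta_j=-(s_a/s_j)\zeta_a$. Put

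$$
\mathcal X=\sum_{j\notin\mathbb A}\sum_{a\in\mathbb A}\vartheta_{ja}\zeta_j\partial_{ja}.
$$

Let $f\in[0,1]$ be the probability that the classifier outputs class 1. It depends only on the observations. Invariance of Haar measure gives, for every compactly supported Lipschitz function $g$ of $Y$,

$$
E\{f(\mathcal Xg+g\,\Xi_1+g\,\Xi_2)\}=0, \tag{21}
$$

where

$$
\Xi_1=-\sum_{j,a}\vartheta_{ja}\zeta_a\Big\{1+\Big(1-\frac{s_a}{s_j}\Big)(\zeta_j^2-1)\Big\},
$$

$$
\Xi_2=-\sum_{i,j,a}\vartheta_{ja}\zeta_j\xi_{ij}\Big\{\Big(1-\frac{s_a}{s_j}\Big)\xi_{ia}-\frac{s_a}{s_j}\epsilon_im_a\Big\}.
$$

Here $\Xi_1$ collects the divergence of $\mathcal X$ and the score of the test point, and $\Xi_2$ is the score of the training sample.

The following estimates hold in $L^1$ conditionally on $Y$, uniformly for bounded $Y$.

- $\mathcal XY=\sum_j\nu_j\zeta_j^2=\sigma^2(1+o(1))$.
- $\Xi_1=O(\sigma^2+\sigma/\sqrt N)=o(\sigma)$, by (20) and the bound on $\vartheta_{ja}$.
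- $\Xi_2=\sigma(\mathsf G+o(1))$, with $\mathsf G$ standard normal and independent of $Y$.

For the last estimate, condition on $\zeta$ and on the vectors $(\xi_{ia})_i$, $a\in\mathbb A$. Then $\Xi_2$ is a centered Gaussian variable. The Gram matrix of these $d$ vectors and $(\epsilon_i)_i$, divided by $N$, tends to the identity in $L^2$. By (20), the conditional variance divided by $\sigma^2$ tends to one in $L^1$.

Write $Y=y_0+\sigma v$. Let $F(v)=E(f\mid v)$ and $e(v)=|F(v)-1_{v>0}|$. Fix $A>0$, put $\chi(v)=(1-v^2/A^2)_+$, and take $g=\chi(v)/\Phi'(Y)$ in (21). This gives

$$
-\int\chi'F\,dv=\int\chi\,E(f\mathsf G\mid v)\,dv+o(1).
$$

The left side is at least $1-\int|\chi'|e\,dv$. Since $f\mathsf G\le(\mathsf G+v)_+-vf$, we have

$$
E(f\mathsf G\mid v)\le E(\mathsf G-|v|)_++|v|e(v).
$$

Moreover, $\int E(\mathsf G-|v|)_+\,dv=1/2$. Hence

$$
(1+2A^{-2})\int_{-A}^A|v|e(v)\,dv\ge\tfrac12-o(1).
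$$

The excess error, averaged over the eigenbasis, equals

$$
\frac\sigma2\int\big|\Phi'(\sigma v-\tfrac\Delta2)-\Phi'(\sigma v+\tfrac\Delta2)\big|e(v)\,dv\ \ge\ (1-o(1))\frac{\sigma^2\Delta\Phi'(\Delta/2)}2\int_{-A}^A|v|e(v)\,dv .
$$

Letting $A\to\infty$ after taking the limit proves (i).

**An efficient rational filter.** Let $A_l(x)=\sum_am_a^2s_a^l/(x-s_a)^2$. The minimizer in (8) is $h=A_1/(1+A_2)$. It has at most $2d$ poles, vanishes at infinity, and satisfies $h(s_a)=1/s_a$. For a small constant $c_0$, put

$$
\Omega_a=\big\{\omega:|\operatorname{Re}\omega-s_a|<|\operatorname{Im}\omega|,\ c_0\sqrt\gamma\,s_a<|\omega-s_a|<2\sqrt\gamma\,s_a\big\},\qquad \Omega=\bigcup_a\Omega_a .
$$

We claim that $|1+A_2|\ge3/4$ outside $\Omega$. If $|\omega-s_a|\le c_0\sqrt\gamma\,s_a$, the $a$th term of $A_2$ has modulus at least $1/(Mc_0^2)$, and the others total at most $4M^2\gamma$. At every other point outside $\Omega$, each term has either nonnegative real part or modulus at most $m_a^2/(4\gamma)$. This proves the claim, so all poles of $h$ lie in $\Omega$.

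On $\overline\Omega_a$ we have $|\operatorname{Im}\omega|\asymp\sqrt\gamma\,s_a$ and $|\phi_j(\omega)|\le C|\phi_j(s_a+im_as_a)|$. By (19), $D(\omega)\le C\mathcal D$ there, so these points are admissible. On $\partial\Omega\cap\partial\Omega_a$ we also have $|h|\le C/s_a$. Hence $\oint_{\partial\Omega}|h||d\omega|\le C\sqrt\gamma$.

Define

$$
b^*=\frac1{2\pi i}\oint_{\partial\Omega}h(\omega)b(\omega)\,d\omega .
$$

By the residue theorem, $b^*=\Sigma^{1/2}h^*(S_n)\hat\delta$ for a real rational function $h^*$ of degree at most $2d$. The same theorem gives

$$
\frac1{2\pi i}\oint h\phi_j\,d\omega=s_jh(s_j),\qquad \frac1{2\pi i}\oint h\phi_a\phi_j\,d\omega=\frac{s_j\{1-s_ah(s_j)\}}{s_j-s_a},
$$

where the second formula is read by continuity if $s_j=s_a$. Integrate (3) once and (4) twice, using $V(\omega,\omega')=D(\omega,\omega')+O(\mathcal D^2)$. Comparing with (8), we find

$$
r_*^2:=\|b^*-m\|^2/\gamma=\mathcal D+O_*\big(\mathcal D^2+\sqrt{\kappa\mathcal D}+\kappa\big). \tag{22}
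$$

Thus $r_*^2/\mathcal D\to1$ in $L^2$.

**Validation.** Removing the held-out observations changes $N$ and $\gamma$ by factors $1+o(1)$, and by (8) the same is true of $\mathcal D$. Construct $b^*$ from the remaining observations and condition on them. Rescale $b^*$ so that $\|b^*-\mu\|=\Delta r_*$. We may assume $r_*\le1$, because the complement has probability $O(\mathcal D^2)$ and every excess error is at most $C\Delta$.

Let $\mathcal S$ be the set of unit vectors of the form $\Sigma^{1/2}h(S_n)\hat\delta$, where $h=P_1/P_0$ is real rational of degree at most $4d$. The matrix $S_n$ has at most $n$ distinct eigenvalues $x_l$. After multiplication by $\prod_lP_0(x_l)^2$, the inner product of such a vector with a fixed point is a polynomial of degree at most $2n$ in $8d+2$ coefficients. The corresponding half-spaces therefore have VC dimension at most $C\log n$ (Goldberg and Jerrum, 1995).

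The Gaussian measure of the symmetric difference of two such half-spaces is their angle divided by $\pi$. So Haussler's (1995) bound covers $\mathcal S$ by $(C/t)^{C\log n}$ balls of radius $t$. Dudley's inequality and Gaussian concentration give

$$
E\sup_{v\in\mathcal S}(v^Tg)^2\le C\log n,\qquad g\sim N(0,I_p). \tag{23}
$$

Let $W=\Sigma^{-1/2}S'\Sigma^{-1/2}$, with $N'\sim n/\log n$ degrees of freedom. Let $\xi_1',\xi_2'$ be the whitened errors of the held-out means, and put

$$
\Upsilon=\sup_{v\in\mathcal S}\big\{|v^T\xi_1'|+|v^T\xi_2'|+|v^T(W-I)b^*|\big\}.
$$

For a unit vector $w$, the vector $(W-I)w$ has the law of $(\chi^2/N'-1)w+\sqrt{\chi^2}(I-ww^T)g/N'$, where $\chi^2$ has $N'$ degrees of freedom and is independent of $g$. Hence (23) implies

$$
E\Upsilon^2\le\frac{C\log^2n}{\min(n_1,n_2)}=o(\Delta^2\mathcal D).
$$

Fix $t\in(0,1/8)$. By (23) and Gordon's (1988) escape inequality, $v^TWv\ge1-t$ on $\mathcal S$, except on an event of probability at most $Ce^{-ct^2N'}=o(\mathcal D)$. Let $\hat b$ be the whitened selected direction. The difference $v=\hat b-b^*$ is a multiple of an element of $\mathcal S$. Outside the exceptional event, comparing the criterion at $\hat b$ and $b^*$ gives

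$$
\|\hat b-\mu\|^2\le\|b^*-\mu\|^2+t\|v\|^2+2\Upsilon\|v\|+1/n .
$$

With $\hat r=\|\hat b-\mu\|/\Delta$, it follows that

$$
(1-4t)\hat r^2\le(1+4t)r_*^2+\frac{\Upsilon^2/t+1/n}{\Delta^2}. \tag{24}
$$

When $\hat r<1$, the selected direction has $\varrho\ge\sqrt{1-\hat r^2}$. With the true midpoint, its excess error is therefore at most $C\Delta\hat r^2$ in all cases. For $\hat r$ below a constant depending on $t$, it is at most $\frac14(1+t)\Delta\Phi'(\Delta/2)\hat r^2$. By (22) and (24), $\hat r^2/\mathcal D$ is uniformly integrable on the retained event, so larger values of $\hat r$ contribute $o(\Delta\mathcal D)$.

Finally, a threshold displaced by $a$ standard deviations gives the error

$$
\frac12-\frac12\int_{-\Delta\varrho/2}^{\Delta\varrho/2}\Phi'(a+x)\,dx .
$$

This is even in $a$ and differs from its value at zero by at most $C\Delta a^2$. The held-out midpoint has $|a|\le\Upsilon$, so it costs $o(\Delta\mathcal D)$ in expectation. Taking expectations in (24) and letting $t\to0$ proves (ii). ∎
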